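\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iid}{\mathrel{\overset{\mathrm{iid}}{\sim}}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of a Bayesian Nonparametric Inconsistency Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{linero2026} showed that when a Dirichlet process with a random concentration parameter $\alpha$ is fitted to continuous data, the tail of the prior on $\alpha$ decides whether the posterior settles on the truth, on the prior mean, or on a mixture of the two. This note gives a shorter proof under the same hypotheses. Bounding the log-likelihood of $\alpha$ by a tangent line reduces both the exponential-tailed and the heavy-tailed case to a single Chernoff bound for the prior. The light-tailed case follows by comparing the posterior density with a translate of itself.
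\end{abstract}

\section{Introduction}

A Dirichlet process prior is weakly consistent when its concentration parameter is fixed, but a routine hyperprior on that parameter can destroy this property. \citet{linero2026} proposed this as a teaching example of posterior inconsistency. The aim of this note is to supply a proof brief enough to be taught along with the example.

Consider the mixture of Dirichlet processes \citep{antoniak1974}
\begin{align}
  \label{eq:model}
  \alpha \sim \pi,
  \qquad [P \mid \alpha] \sim \DP(\alpha, H),
  \qquad [Y_1, Y_2, \ldots \mid P, \alpha] \iid P,
\end{align}
where $\pi$ is a probability density on $(0,\infty)$, and suppose that the data are really an iid sample from $P_0$. Throughout, $H$ and $P_0$ have densities on $\Reals^d$, and the density of $H$ is positive $P_0$-almost everywhere. The possible limits of the posterior are
\[
  Q_t = \frac{t H + P_0}{t + 1} \quad (0 \le t < \infty), \qquad Q_\infty = H.
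\]

\begin{theorem}[\citealp{linero2026}]
  \label{thm:main}
  Set $t = 0$ if $\pi$ has light tails and $t = \infty$ if it has heavy tails. If it has exponential tails with rate $c$, let $t$ be the positive solution of $t^{-1} - \log(1 + t^{-1}) = c$. Then, for any metric $\rho$ for weak convergence and any $\epsilon > 0$, the posterior under \eqref{eq:model} satisfies
  \[
    \Pr\{\rho(P, Q_t) > \epsilon \mid Y_{1:N}\} \longrightarrow 0
    \qquad \text{$P_0$-almost surely.}
  \]
\end{theorem}

The three tail conditions are those of the original paper, and are stated in Section~\ref{sec:formal}. Half-normal, gamma, and half-Cauchy priors have light, exponential, and heavy tails, respectively. When $H \ne P_0$, only the first of these gives a consistent posterior.

\subsection{Comments}

The closest work is \citet{linero2026}, which contains the only earlier proof of Theorem~\ref{thm:main} that I know. I keep its plan of first finding the posterior limit of $\alpha/N$ and then passing to $P$. The limiting score \eqref{eq:score} appears in its heuristic discussion, and the passage to $P$ given here is its mean-and-variance argument with minor changes. What is new is the proof that $\alpha/N$ converges (Theorem~\ref{thm:alpha}), which is where the difficulty lies. The tools are classical. Bounding the numerator and denominator of a posterior separately is familiar from \citet{schwartz1965}, the exponential moment bound is that of \citet{chernoff1952}, and translation is a standard way to control a log-concave tail.

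As Linero explains, the theorem links the consistency result of \citet{freedman1983} for bounded $\alpha$ to an inconsistent example described by \citet{ferguson1992}. There are also close relatives among species sampling priors. \citet{jang2010} show that the Dirichlet process is essentially the only consistent Pitman--Yor prior. \citet{deblasi2013} find the same three kinds of limit as in Theorem~\ref{thm:main} for Gibbs-type priors with a Poisson, geometric, or heavy-tailed number of species; see also \citet[Section~5]{deblasi2015}. The prior \eqref{eq:model} is itself of Gibbs type. However, their general theorem takes as input the limit of the predictive probability of a new value. Here that probability is $\E\{\alpha/(\alpha + N) \mid Y_{1:N}\}$, so the behavior of $\alpha/N$ would still have to be determined. None of these results is used below.

\subsection{Where the Proof Becomes Simpler}

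The original proof approximates the log-likelihood by a rate function, uniformly on compact sets, and finds a separate lower bound on the normalizing constant for each kind of tail. For exponential tails it minimizes the sum of the rate function and a linear term, and estimates the integral over three regions away from the minimizer. For heavy tails it builds a slowly diverging sequence by a diagonal argument.

The proof below needs no rate function, uniform approximation, or diagonal sequence. The only limit taken in the likelihood is that of its score at one point. The normalizing constant is bounded once, in one line, and a single calculation covers exponential and heavy tails and deviations on either side of $t$. For light tails the normalizing constant cancels.

\section{Some Background}
\label{sec:background}

Write $Pf = \int f \, dP$, and let $\bbP_N$ be the empirical distribution of $Y_{1:N}$. We use three textbook facts about the Dirichlet process; see \citet[Chapter~4]{ghosal2017}.

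First, if $P \sim \DP(a, G)$ and $f$ is bounded and measurable, then
\begin{align}
  \label{eq:moments}
  \E(Pf) = Gf, \qquad \Var(Pf) = \frac{G(f^2) - (Gf)^2}{a + 1}.
\end{align}
Second, conjugacy \citep{ferguson1973} gives, under \eqref{eq:model},
\begin{align}
  \label{eq:conjugacy}
  [P \mid \alpha, Y_{1:N}] \sim \DP\left(\alpha + N, \ \frac{\alpha H + N \bbP_N}{\alpha + N}\right).
\end{align}
Third, given $\alpha$ and $Y_{1:j}$, the next observation has law $(\alpha H + \sum_{i \le j} \delta_{Y_i})/(\alpha + j)$ \citep{blackwell1973}.

Since $H$ has no atoms, the third fact shows that the law of $[Y_{1:N} \mid \alpha]$, restricted to samples without ties, is $L_N(\alpha) \, H^{\otimes N}$, where
\[
  L_N(\alpha) = \prod_{j=0}^{N-1} \frac{\alpha}{\alpha + j}.
\]
A sample from $P_0$ almost surely has no ties, and $P_0 \ll H$. By Bayes' rule, the posterior of $\alpha$ is therefore almost surely the nonrandom distribution $\Pi_N$ with density
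\begin{align}
  \label{eq:posterior}
  \pi_N(\alpha) = \frac{L_N(\alpha) \, \pi(\alpha)}{\int_0^\infty L_N(a) \, \pi(a) \, da}.
\end{align}

\section{The High Level Argument}

This section is motivation only. By \eqref{eq:conjugacy}, the ratio $\alpha/N$ sets the weight of $H$ relative to the data. At $\alpha = Nv$ the log-likelihood rises with slope close to $s(v) = v^{-1} - \log(1 + v^{-1})$. If the log-prior falls with slope $c$, the two balance at the point $t$ where $s(t) = c$. This is Linero's heuristic for the posterior mode. The task is to turn a comparison of slopes into a bound on posterior mass.

\paragraph{Exponential and heavy tails.}
Here $\pi(\alpha) = e^{-c\alpha + o(\alpha)}$, with $c = 0$ for heavy tails. The log-likelihood is concave, so it lies everywhere below its tangent at $Nv$. Up to subexponential factors, this bounds the posterior density by
\[
  \exp[\{s(v) - c\}(\alpha - Nv)].
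\]
For $v < t$ the bound decays to the left of $Nv$, and for $v > t$ it decays to the right. Thus a tangent placed between $u$ and $t$ rules out all values of $\alpha/N$ on the far side of $u$ at once.

\paragraph{Light tails.}
Here the log-prior eventually falls faster than any fixed rate, while the slope of the log-likelihood beyond $Nv$ is at most $1/v$. Translating the half-line $[Nv, \infty)$ by $Nv$ must then shrink its posterior mass by an exponential factor, and that mass was at most one to begin with.

\section{Formal Arguments}
\label{sec:formal}

The derivative of $\ell_N = \log L_N$ is
\[
  \ell_N'(\alpha) = \sum_{j=0}^{N-1} \frac{j}{\alpha(\alpha + j)},
\]
which is nonnegative, nonincreasing in $\alpha$, and at most $N/\alpha$. At $\alpha = Nv$, for fixed $v > 0$, it is a Riemann sum:
\begin{align}
  \label{eq:score}
  \ell_N'(Nv) \longrightarrow s(v) = \int_0^1 \frac{z \, dz}{v(v + z)} = \frac1v - \log\left(1 + \frac1v\right).
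\end{align}
The function $s$ is continuous and strictly decreasing, with $s(0+) = \infty$ and $s(\infty) = 0$. Let $S(x) = \int_x^\infty \pi(a) \, da$ be the tail probability of the prior.

\begin{lemma}[Tangent bound]
  \label{lem:tangent}
  If $x > 0$ and $S(x) > 0$, then for every $\alpha > 0$,
  \[
    \pi_N(\alpha) \le \frac{e^{\ell_N'(x)(\alpha - x)} \, \pi(\alpha)}{S(x)}.
  \]
\end{lemma}

\begin{proof}
  Since $\ell_N$ is concave, $L_N(\alpha) \le L_N(x) \, e^{\ell_N'(x)(\alpha - x)}$. Since $L_N$ is nondecreasing, the denominator of \eqref{eq:posterior} is at least $L_N(x) \, S(x)$.
\end{proof}

With $V = -\log \pi$ and limits taken as $\alpha \to \infty$, the tail conditions are as follows.

\begin{description}
\item[Light (L)] The support of $\pi$ is bounded, or else $V$ is eventually convex and $V(\alpha)/\alpha \to \infty$.
\item[Exponential (E)] $V(\alpha)/\alpha \to c$, where $0 < c < \infty$.
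\item[Heavy (H)] $V(\alpha)/\alpha \to c$, where $c = 0$.
\end{description}

Under both (E) and (H), the value $t$ in Theorem~\ref{thm:main} is the unique point of $(0, \infty]$ with $s(t) = c$.

\begin{theorem}
  \label{thm:alpha}
  Under (L), (E), or (H), $\alpha/N \to t$ in $\Pi_N$-probability.
\end{theorem}

\begin{proof}
  \emph{Exponential and heavy tails.} Since $\pi$ is integrable and $\pi(\alpha) = e^{-c\alpha + o(\alpha)}$,
  \begin{align}
    \label{eq:prior}
    M(\beta) = \int_0^\infty e^{\beta a} \pi(a) \, da < \infty \ \text{ for all } \beta < c,
    \qquad
    S(x) \ge \int_x^{x+1} \pi(a) \, da = e^{-cx + o(x)}.
  \end{align}
  Fix $u \in (0,\infty)$ with $u \ne t$. Let $A_N = (0, Nu]$ if $u < t$, and $A_N = [Nu, \infty)$ if $u > t$. It suffices to show that $\Pi_N(A_N) \to 0$.

  Choose $v$ strictly between $u$ and $t$, and put $b_N = \ell_N'(Nv)$, so that $b_N \to s(v)$. The number $s(v) - c$ is positive if $u < t$ and negative if $u > t$. For any fixed $\beta < c$ close enough to $c$, the difference $b_N - \beta$ has this same sign for all large $N$. In either case,
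  \[
    b_N(\alpha - Nu) \le \beta(\alpha - Nu) \qquad \text{for } \alpha \in A_N.
  \]
  Lemma~\ref{lem:tangent} with $x = Nv$ now gives
  \[
    \Pi_N(A_N)
    \le \frac{e^{N b_N (u - v)}}{S(Nv)} \int_{A_N} e^{b_N(\alpha - Nu)} \, \pi(\alpha) \, d\alpha
    \le \frac{e^{N b_N (u - v) - N \beta u} \, M(\beta)}{S(Nv)}.
  \]
  By \eqref{eq:prior}, $\limsup_N N^{-1} \log \Pi_N(A_N) \le s(v)(u - v) - \beta u + c v$. Letting $\beta \uparrow c$, we obtain
  \[
    \limsup_{N \to \infty} \frac1N \log \Pi_N(A_N) \le \{s(v) - c\}(u - v) < 0.
  \]

  \medskip
  \noindent\emph{Light tails.} Fix $v > 0$. We show that $\Pi_N([2Nv, \infty)) \to 0$, which is clear if the support of $\pi$ is bounded. Otherwise $V$ is finite and convex on a half-line, and its right derivative increases to infinity because $V(\alpha)/\alpha \to \infty$. For large $N$ this derivative is at least $1 + 1/v$ on $[Nv, \infty)$, while $\ell_N'(\alpha) \le N/\alpha \le 1/v$ there. So $\log \pi_N$ has slope at most $-1$ on $[Nv,\infty)$, and
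  \[
    \Pi_N([2Nv, \infty))
    = \int_{Nv}^\infty \pi_N(\alpha + Nv) \, d\alpha
    \le e^{-Nv} \int_{Nv}^\infty \pi_N(\alpha) \, d\alpha
    \le e^{-Nv}. \qedhere
  \]
\end{proof}

It remains to pass from $\alpha$ to $P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $W_N = N/(\alpha + N)$ and $w = 1/(1 + t)$, with $w = 0$ if $t = \infty$. Let $f$ be continuous with $|f| \le 1$. By \eqref{eq:moments} and \eqref{eq:conjugacy}, given $\alpha$ and $Y_{1:N}$, the variable $Pf - Q_t f$ has variance at most $1/N$ and mean
  \[
    W_N (\bbP_N f - P_0 f) + (W_N - w)(P_0 f - Hf).
  \]
  Averaging over $\alpha$, we get
  \[
    \E\bigl(|Pf - Q_t f| \bigm| Y_{1:N}\bigr)
    \le N^{-1/2} + |\bbP_N f - P_0 f| + 2 \int |W_N - w| \, d\Pi_N.
  \]
  The middle term tends to zero almost surely by the strong law of large numbers. The last term tends to zero by Theorem~\ref{thm:alpha}, since $0 \le W_N \le 1$.

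  By the definition of the weak topology, there are finitely many such functions $f_1, \ldots, f_m$ and a $\delta > 0$ for which $\rho(P, Q_t) > \epsilon$ implies $\sum_{k \le m} |Pf_k - Q_t f_k| \ge \delta$. Markov's inequality, applied to this sum, completes the proof.
\end{proof}

\end{document}
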